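# The Worst-Case Tracking Error of Online Proximal-ADMM: A $\tau^{10/9}$ Threshold for the Dual Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the dual perturbation $\gamma$ of the online proximal-ADMM of Zhang, Dall'Anese and Hong can be relative to the sampling period $\tau$. The problems are strongly convex and linearly constrained, with data that are Lipschitz in time, a time-invariant nonsmooth term, and bounded primal and dual solutions. No rank condition is imposed. For fixed, sufficiently small step sizes, we find the worst-case asymptotic tracking error up to constant factors, for all small $\tau$ and $\gamma$. The error follows five power laws. It vanishes as $\tau\to0$ if and only if $\gamma\to0$ and $\gamma/\tau^{10/9}\to\infty$, and its minimum over $\gamma$ has order $\tau^{1/4}$. One quadratic problem, with two scalar variables and a constant solution, shows that the exponent $10/9$ cannot be improved. On that problem the unperturbed iterates are unbounded. If the primal-dual solution is also Lipschitz in time, the threshold becomes $\tau^{4/3}$.

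## I. Introduction

This paper studies the tracking of the solution of

$$
\min_{x,y}\; f(x;t)+g(y;t)\quad\text{s.t.}\quad A(t)x+B(t)y=b(t), \tag{P}
$$

where the costs are strongly convex and possibly nonsmooth. The problem is sampled at the times $t_k=k\tau$, and one iteration is performed per sample.

Zhang, Dall'Anese and Hong [1] proposed a proximal alternating direction method of multipliers (ADMM) that shrinks the multiplier by a factor $1-\beta\gamma$ at each step. This perturbation makes the iteration contractive without rank conditions, at the price of a bias of order at most $\sqrt\gamma$ [2]. One would therefore like to take $\gamma$ as small as possible.

The analysis in [1] does not tell how small. If the data and the perturbed primal solutions move by $O(\tau)$ per step, it yields an error $O(\sqrt\gamma+\tau/\gamma^2)$. (The bound printed there has one factor $1/\gamma$. The second comes from the drift of the perturbed multiplier, which its proof estimates for $\gamma=1$.) This guarantee does not vanish when $\gamma=O(\sqrt\tau)$, and it leaves open whether the perturbation is needed at all.

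Dual regularization also underlies the tracking bounds in [3]–[5]. The most recent of these, [5], keeps the constraint matrix fixed in its convex analysis. For unregularized ADMM, [6] bounds averaged residuals after confining the iterates to a bounded set. For primal methods, [7] gives tight bounds under smoothness and strong convexity. Without strong convexity, [8] proves a tight bound on the objective gap of proximal gradient over a compact domain, and shows that the gap can diverge without compactness. The dual of (P) is such a problem without compactness. The size of the dual iterates is not given in advance, and finding it is a main part of our task.

Our examples use a mechanism known in adaptive control, where parameters drift in an unexcited direction and then cause a burst of error [9], [10]. Leakage is a classical remedy [11], and Tsakalis [12] derived performance lower bounds from bursting. To our knowledge, the sharp relation between leakage and sampling period obtained here is new.

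Under the assumptions of Section II, and for fixed step sizes satisfying (2), the contributions are as follows:

- We prove matching upper and lower bounds on the tracking error of the algorithm for all small $\tau$ and $\gamma$ (Table I).
- We construct one problem on which the error does not vanish if $\gamma=O(\tau^{10/9})$, and is infinite if $\gamma=0$.
- We show that the threshold is $\tau^{4/3}$ when the primal-dual solution is Lipschitz.

| Perturbation | Size of dual iterates | Tracking error |
|---|---|---|
| $\gamma\ge\tau^{1/2}$ | $1$ | $\gamma^{1/2}$ |
| $\tau\le\gamma\le\tau^{1/2}$ | $\tau^{1/4}\gamma^{-1/2}$ | $\tau^{7/16}\gamma^{-3/8}$ |
| $\tau^{10/9}\le\gamma\le\tau$ | $\tau^{1/2}\gamma^{-3/4}$ | $\tau^{5/8}\gamma^{-9/16}$ |
| $\tau^{2}\le\gamma\le\tau^{10/9}$ | $\tau^{1/2}\gamma^{-3/4}$ | $\tau^{5/6}\gamma^{-3/4}$ |
| $0<\gamma\le\tau^{2}$ | $\gamma^{-1/2}$ | $\tau^{1/3}\gamma^{-1/2}$ |

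*Table I. Exact worst-case asymptotic orders.*

Sections II and III describe the problem class and the algorithm. Section IV states the results, and Section V constructs the examples. The proofs are in the Appendix.

## II. Problem Formulation

Write $z=(x,y)$ and $H(t)=[A(t)\;B(t)]$. Split the costs as $f=f_0+f_1$ and $g=g_0+g_1$, and set $F_0=f_0+g_0$, $F_1=f_1+g_1$ and $F=F_0+F_1$. Fix constants $0<\mu\le1\le L$ and $M\ge5$.

**Assumption 1.** $F_0$ is proper, closed, convex and independent of $t$. Each $F_1(\cdot;t)$ is twice continuously differentiable, with $\mu I\preceq\nabla^2F_1\preceq LI$.

**Assumption 2.** $H$ and $b$ are $M$-Lipschitz, $\|H(t)\|\le M$, and
$$\|\nabla F_1(z;t)-\nabla F_1(z;t')\|\le M(1+\|z\|)\,|t-t'|.$$

**Assumption 3.** For each $t\ge0$ there are $z^*(t)$ and $\lambda^*(t)$, each of norm at most $M$, that satisfy the Karush–Kuhn–Tucker (KKT) conditions
$$H(t)^T\lambda^*(t)\in\partial F(z^*(t);t),\qquad H(t)z^*(t)=b(t).$$

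These assumptions differ from those of [1] in two ways. We restrict the variation of the cost and keep its nonsmooth part, including any constraint sets, fixed. On the other hand, we assume no bound on the drift of any solution.

A subscript $k$ on the data or the solution denotes evaluation at $t_k$. The $y$-block may be absent.

## III. Online Proximal-ADMM and Dual Windup

With $\rho=1-\beta\gamma$, the algorithm of [1] is

$$
\begin{aligned}
y_k&=\operatorname{prox}_{\alpha_2g_0}\!\big(y_{k-1}-\alpha_2\nabla g_{1,k}(y_{k-1})+\alpha_2B_k^T[\rho\lambda_{k-1}-\beta(A_kx_{k-1}+B_ky_{k-1}-b_k)]\big),\\
x_k&=\operatorname{prox}_{\alpha_1f_0}\!\big(x_{k-1}-\alpha_1\nabla f_{1,k}(x_{k-1})+\alpha_1A_k^T[\rho\lambda_{k-1}-\beta(A_kx_{k-1}+B_ky_k-b_k)]\big),\\
\lambda_k&=\rho\lambda_{k-1}-\beta(A_kx_k+B_ky_k-b_k).
\end{aligned}\tag{1}
$$

Here $\operatorname{prox}_h(v)$ minimizes $h+\frac12\|\cdot-v\|^2$. The step sizes are independent of $\tau$ and $\gamma$, and satisfy

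$$
0<\beta\le1,\qquad 0<\alpha_1,\alpha_2\le\frac{\mu}{2(L+2\beta M^2)^2}. \tag{2}
$$

All constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\mu,L,M,\alpha_1,\alpha_2,\beta$. Throughout, $0<\tau\le\tau_0$ and $0\le\gamma\le\gamma_0$, where $\tau_0,\gamma_0\le\frac12$ are sufficiently small constants of this kind.

Let $w=(z,\lambda)$, and define
$$
D=\operatorname{diag}(I/\alpha_1,I/\alpha_2),\qquad G=\operatorname{diag}(D,I/\beta),\qquad N_k=\begin{pmatrix}A_k^TA_k&0\\B_k^TA_k&B_k^TB_k\end{pmatrix}.
$$
Write $\|w\|_G^2=w^TGw$, and note that $\|N_k\|\le2M^2$. Substituting the dual update into the optimality conditions of the proximal steps shows that (1) is the case $a=0$, $a'=0$ of

$$
H_k^T\lambda_k-\nabla F_{1,k}(z_{k-1})-(D-\beta N_k)(z_k-z_{k-1})+a\in\partial F_0(z_k), \tag{3a}
$$
$$
\lambda_k=\rho\lambda_{k-1}+\beta(b_k-H_kz_k+a'). \tag{3b}
$$

We call (3) a *step with disturbance* $(a,a')$.

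A toy example shows that $\lambda_k$ can be much larger than $\lambda_k^*$. Identify $\mathbb R^2$ with $\mathbb C$, let $u(t)=e^{i\omega t}$, and consider

$$
\min_{x\in\mathbb R}\ \tfrac12(x+s)^2\quad\text{s.t.}\quad s\,u(t)\,x=0, \tag{4}
$$

where $0<s\le1$, $0<s\omega\le1$ and $\theta:=\omega\tau\le1$. A KKT pair is $x^*=0$, $\lambda^*=u(t)$. With $\Gamma=\beta/(1-\rho e^{-i\theta})$, substitution in (3) gives the exact trajectory

$$
\hat x_k=-\frac{s}{1+s^2\operatorname{Re}\Gamma},\qquad \hat\lambda_k=\frac{s^2\Gamma}{1+s^2\operatorname{Re}\Gamma}\,u_k. \tag{5}
$$

Its component along $v=-iu$, which is orthogonal to $\lambda^*$, is the constant

$$
q=\langle v_k,\hat\lambda_k\rangle=\frac{\beta\rho s^2\sin\theta}{|1-\rho e^{-i\theta}|^2+\beta s^2(1-\rho\cos\theta)}\asymp\frac{s^2\theta}{\gamma^2+\theta^2+s^2\gamma}. \tag{6}
$$

For $0<\gamma\le\tau$, choose integer powers of two $s$ and $\omega$ with

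$$
s\le\min\{1,\tau^{1/2}\gamma^{-1/4}\}<2s,\qquad \omega\tau\le s\sqrt\gamma<2\omega\tau. \tag{7}
$$

Then $s\omega\le1$, $s\ge\tau^{1/4}/2$, and $q\asymp s/\sqrt\gamma$. This large component lies in the kernel of $A_k^T$, so it exerts no force on $x$. It causes a burst once a constraint couples it to another variable.

## IV. Tracking Analysis

The tracking error of a run is $e=\limsup_k\|z_k-z_k^*\|$. Let $\mathcal E(\tau,\gamma)$ be its supremum over all initial points and all problems, in any dimension, that satisfy Assumptions 1–3. Define

$$
\Lambda=\left(1+\frac{\sqrt\tau+\min\{1,\tau/\sqrt\gamma\}}{\gamma}\right)^{1/2},\qquad \chi=\tau^{1/3}\Lambda. \tag{8}
$$

**Theorem 1.** *Let the step sizes be fixed as in (2), and let $0<\tau\le\tau_0$ and $0<\gamma\le\gamma_0$. Under Assumptions 1–3, the worst-case value of $\limsup_k\|\lambda_k\|$ has order $\Lambda$, and*

$$
\mathcal E(\tau,\gamma)\asymp\sqrt\gamma+\chi^{3/4}+\chi. \tag{9}
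$$

*The lower bounds hold from every initial point, on problems that may depend on $(\tau,\gamma)$, have at most five variables, and have a $2$-Lipschitz solution $z^*(t)$.*

Evaluating (8) and (9) gives Table I. The term $\chi$ is already forced by a problem that does not depend on $\tau$ or $\gamma$.

**Theorem 2.** *There is a quadratic problem satisfying Assumptions 1–3, with scalar $x,y$ and $z^*(t)\equiv0$, that has the following property. For step sizes as in (2), every $\tau\le\tau_0$ and every initial point, $e\gtrsim\chi$ if $0<\gamma\le\tau$, and $e=\infty$ if $\gamma=0$.*

**Corollary 1.** *Fix the step sizes as in (2), and let $\gamma=\gamma(\tau)\in[0,\gamma_0]$. Then $\mathcal E(\tau,\gamma)\to0$ as $\tau\to0$ if and only if*
$$\gamma\to0\quad\text{and}\quad\gamma/\tau^{10/9}\to\infty.$$
*Moreover, $\inf_{0\le\gamma\le\gamma_0}\mathcal E(\tau,\gamma)\asymp\tau^{1/4}$, and this order is attained exactly when $\gamma\asymp\sqrt\tau$.*

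**Corollary 2.** *In the setting of Corollary 1, restrict the supremum to problems for which $(z^*(t),\lambda^*(t))$ in Assumption 3 can be chosen $M$-Lipschitz. The worst-case error then vanishes if and only if $\gamma\to0$ and $\gamma/\tau^{4/3}\to\infty$.*

*Remark.* For $\tau^{10/9}\ll\gamma\ll\tau$, the time constant $1/\gamma$ of the contraction is much longer than the $1/\tau$ steps in which the data can change completely. The algorithm still tracks. Below the threshold, faster sampling can be harmful: with $\gamma=\tau^2$, the worst-case error grows like $\tau^{-2/3}$.

## V. Examples of Worst-Case Problems

### A. A constraint matrix that changes rank

Consider all pairs $(s,\omega)$ of integer powers of two with $s\le1$ and $s\omega\le1$. Let $(s_j,\omega_j)_{j\ge2}$ list each pair infinitely often. On $I_j=[2^j,2^{j+1}]$, let the continuous unit vector $u(t)$ rotate with angular speed $\omega_j$, and set
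$$
s(t)=\min\{s_j,\operatorname{dist}(t,\partial I_j)\},\qquad \sigma(t)=\max\{0,\ s_j-|t-3\cdot2^{j-1}|\}.
$$
For $t\le4$, set $u=1$ and $s=\sigma=0$. With $v=-iu$, the problem of Theorem 2 is

$$
\min_{x,y\in\mathbb R}\ \tfrac12(x+s(t))^2+\tfrac12y^2\quad\text{s.t.}\quad s(t)u(t)\,x+\sigma(t)v(t)\,y=0. \tag{10}
$$

The matrix $H$ has norm at most $1$ and is $2$-Lipschitz. A KKT pair is $z^*=0$, $\lambda^*=u(t)$, so Assumptions 1–3 hold.

For $\gamma>0$, the perturbed primal solution used in [1] is $(-\gamma s(t)/(\gamma+s(t)^2),\,0)$, which is $1$-Lipschitz. Thus (10) also satisfies the assumptions of [1], with all drift constants at most $2\tau$.

### B. Windup with a constant matrix

For $\tau<\gamma\le\sqrt\tau$, a conic constraint produces more windup than (4). Let $s=\tau^{1/4}$ and $u(t)=e^{it/s^2}$, so that the angle per sample is $\theta=s^2$. For $x=(x',x_3)\in\mathbb C\times\mathbb R$, let $f_0$ be the indicator of the cone $\mathcal S=\{|x'|\le sx_3\}$. Consider

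$$
\min_{x\in\mathcal S}\ \tfrac12\|x\|^2+3sx_3\quad\text{s.t.}\quad x'=s^2u(t),\quad\sqrt\gamma\,x_3=\sqrt\gamma\,s. \tag{11}
$$

The solution $x^*=(s^2u,s)$ and the right-hand side are $1$-Lipschitz. Since $4(u,-s)$ is normal to $\mathcal S$ at $x^*$, a multiplier is $\lambda^*=((4+s^2)u,0)$. Its norm is at most $5$.

The algorithm has the exact trajectory
$$\hat x_k=0,\qquad\hat\lambda_k=(\Gamma s^2u_k,\ s/\sqrt\gamma).$$
Indeed, (3b) holds by substitution. Condition (3a) requires $(\Gamma s^2u_k,-2s)$ to lie in the polar cone of $\mathcal S$, and this follows from $|\Gamma|s^2\le\beta\theta/\sin\theta\le2$. The unit vector $v=(0,1)$ is orthogonal to $\lambda^*$, and $q:=\langle v,\hat\lambda_k\rangle=s/\sqrt\gamma\asymp\Lambda$.

### C. Releasing an inequality constraint

Suppose that $0<\gamma\le\sqrt\tau$ and $\chi\le1$. Take as base problem (4) with the choice (7) if $\gamma\le\tau$, and (11) otherwise. In both cases:

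- there is a $2\tau^{-1/4}$-Lipschitz unit vector $v(t)\perp\lambda^*(t)$;
- there is an exact trajectory with $\hat x_k$ constant and $\langle v_k,\hat\lambda_k\rangle=q$;
- $q\asymp\Lambda$ and $1\le q\lesssim\tau^{-1/3}$.

For a small constant $\eta\in(0,1]$, fixed in the Appendix, set
$$\kappa=(\tau/q)^{1/4},\qquad T=\big\lceil(4\eta q/(\beta\tau))^{1/2}\big\rceil.$$
Let $h(t)$ be an infinite train of triangular pulses, separated by gaps whose lengths tend to infinity. Each pulse starts at a sampling time, rises from $0$ with slope $1$ for $T$ samples, and falls with slope $-1$ for $T$ samples. Extend the base problem by a block $y=(y_1,y_2)$:

$$
\begin{aligned}
\min_{x,\;y_1,\;y_2\ge0}\quad&f(x)+\tfrac12y_1^2+\tfrac12(y_2-h(t))^2\\
\text{s.t.}\quad&A(t)x+\eta\kappa\,v(t)\,y_1=b(t),\qquad\kappa y_1+y_2=h(t).
\end{aligned}\tag{12}
$$

The last row is the inequality $\kappa y_1\le h(t)$, written with a slack variable. The solution is $(x^*,0,h)$, with multiplier $(\lambda^*,0)$. Since $\kappa\le\tau^{1/4}$ and $h\le\tau T\le1$ for small $\tau$, Assumptions 1–3 hold and $z^*$ is $2$-Lipschitz.

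## VI. Conclusion

For the class of Section II and fixed step sizes satisfying (2), online proximal-ADMM needs its dual perturbation. A vanishing perturbation guarantees a vanishing error exactly when $\gamma\gg\tau^{10/9}$, and the best choice has order $\sqrt\tau$. The lower bounds concern iteration (1). They do not cover step sizes that depend on $\tau$, or methods that project the multiplier onto a known bounded set.

## Appendix

### A. Proof of the upper bounds in Theorem 1

We begin by comparing two steps.

**Lemma 1.** *Let $w\mapsto w^+$ be a step of (1), and let $\tilde w\mapsto\tilde w^+$ be a step with the same data and disturbance $(a,a')$. Set $\delta=(\delta_z,\delta_\lambda)=w-\tilde w$ and $\delta^+=w^+-\tilde w^+$. Then, for a constant $c_0>0$,*

$$
\|\delta^+\|_G^2+c_0\big(\|\delta_z\|^2+\|\delta_z^+\|^2\big)\le\|\delta_z\|_D^2+\frac{\rho^2}{\beta}\|\delta_\lambda\|^2+2\|a\|\|\delta_z^+\|+2\|a'\|\|\delta_\lambda^+\|. \tag{13}
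$$

*Consequently,*

$$
\|\delta^+\|_G\le(1-c\gamma)\|\delta\|_G+C(\|a\|+\|a'\|). \tag{14}
$$

*Proof.* Write $\nabla F_1(z)-\nabla F_1(\tilde z)=S\delta_z$ with $\mu I\preceq S\preceq LI$, and let $d=\delta_z^+-\delta_z$. Monotonicity of $\partial F_0$ gives
$$\langle H^T\delta_\lambda^+-S\delta_z-(D-\beta N)d-a,\ \delta_z^+\rangle\ge0.$$
By (3b), $H\delta_z^+=-(\delta_\lambda^+-\rho\delta_\lambda)/\beta-a'$. With $L'=L+2\beta M^2$, it follows that
$$
\langle Dd,\delta_z^+\rangle+\tfrac1\beta\langle\delta_\lambda^+-\rho\delta_\lambda,\delta_\lambda^+\rangle\le-\mu\|\delta_z^+\|^2+L'\|d\|\|\delta_z^+\|+\|a\|\|\delta_z^+\|+\|a'\|\|\delta_\lambda^+\|.
$$
Twice the left side is at least $\|\delta^+\|_G^2-\|\delta_z\|_D^2-\rho^2\|\delta_\lambda\|^2/\beta+\|d\|_D^2$. By (2),
$$2L'\|d\|\|\delta_z^+\|\le\mu\|\delta_z^+\|^2+\tfrac12\|d\|_D^2.$$
Since $\mu\|\delta_z^+\|^2+\frac12\|d\|_D^2\gtrsim\|\delta_z\|^2+\|\delta_z^+\|^2$, this proves (13). In turn, (13) implies
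$$\|\delta^+\|_G^2\le(1-c\gamma)^2\|\delta\|_G^2+C(\|a\|+\|a'\|)\|\delta^+\|_G,$$
which gives (14). ∎

The next lemma provides a family of potential functions. We will use it with one value of $K$ to bound the multipliers, and with another to bound the error. Weighting an objective gap by a window length is standard (see [8]). We also borrow the monotonicity of successive ADMM differences from [13], and the idea of a moving comparison point from last-iterate analysis [14].

**Lemma 2.** *There are constants $K_0,C_1\ge1$ and $c_1\in(0,1]$ with the following property. If $K_0\le K\le c_1/\max\{\tau,\gamma\}$, then every run admits numbers $\Phi_k\ge0$, $k\ge1$, such that $\|z_k-z_k^*\|^2\lesssim\Phi_k+\tau K$. Moreover, $V_k=K\Phi_k+\|\lambda_k\|^2/(2\beta)$ satisfies, for $k\ge2$,*

$$
V_k\le V_{k-1}-\tfrac12\Phi_{k-1}-\Big(\frac\gamma4-C_1K^2\tau^2\Big)\|\lambda_{k-1}\|^2+C_1\Big(\frac1K+\tau^2K^3\Big). \tag{15}
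$$

*Proof.* Write $\Delta w_k=(\Delta z_k,\Delta\lambda_k)=w_k-w_{k-1}$ and
$$r_k=b_k-H_kz_k=\Delta\lambda_k/\beta+\gamma\lambda_{k-1}.$$

*Step 1: the comparison point.* Assumptions 2 and 3 give $\|H(t)z^*(t')-b(t)\|\lesssim|t-t'|$. Let $d=z^*(t)-z^*(t')$. Then $H(t)d$ and $H(t')d$ are $O(|t-t'|)$, so the KKT conditions and strong convexity yield
$$
\mu\|d\|^2\le\langle\lambda^*(t),H(t)d\rangle-\langle\lambda^*(t'),H(t')d\rangle+C|t-t'|\lesssim|t-t'|.
$$
Define $\bar z_0=z_0^*$ and $\bar z_k=(1-1/K)\bar z_{k-1}+z_k^*/K$. This is a convex combination of the points $z_j^*$, $j\le k$, in which the mean of $k-j$ is at most $K-1$. Hence

$$
\|\bar z_k\|\le M,\qquad\|H_k\bar z_{k-1}-b_k\|\lesssim\tau K,\qquad\|\bar z_k-z_k^*\|^2\lesssim\tau K. \tag{16}
$$

*Step 2: the Lagrangian gap.* Let
$$\mathcal L_k(\xi)=F_k(\xi)-\langle\lambda_k,H_k\xi\rangle,\qquad E_k(\xi)=\mathcal L_k(\xi)-\mathcal L_k(z_k).$$
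By (3a), $\mathcal L_k$ has a subgradient of norm $O(\|\Delta z_k\|)$ at $z_k$. Strong convexity gives

$$
E_k(\xi)\ge\tfrac\mu4\|\xi-z_k\|^2-C\|\Delta z_k\|^2. \tag{17}
$$

Fix $k\ge2$, and set $\xi=\bar z_{k-1}$, $n=\|\xi-z_{k-1}\|$ and $m=1+\|\lambda_{k-1}\|+n$. Note that $1+\|w_{k-1}\|\lesssim m$. With $\psi=\mathcal L_k-\mathcal L_{k-1}$, in which $F_0$ cancels,
$$E_k(\xi)=E_{k-1}(\xi)-E_{k-1}(z_k)+\psi(\xi)-\psi(z_k).$$
By (17), $-E_{k-1}(z_k)\le C\|\Delta z_{k-1}\|^2$. By Assumption 2,
$$
\psi(\xi)-\psi(z_k)\le-\langle\Delta\lambda_k,H_k(\xi-z_k)\rangle+C\tau(m+\|\Delta z_k\|)(n+\|\Delta z_k\|).
$$
By (16), $H_k(\xi-z_k)=\Delta\lambda_k/\beta+\gamma\lambda_{k-1}+O(\tau K)$. Young's inequality now gives

$$
E_k(\xi)\le E_{k-1}(\xi)-\frac{\|\Delta\lambda_k\|^2}{2\beta}+C\big(\|\Delta z_k\|^2+\|\Delta z_{k-1}\|^2\big)+CR, \tag{18}
$$

where $R=\gamma^2\|\lambda_{k-1}\|^2+\tau^2K^2+\tau^2m^2+\tau mn$.

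*Step 3: successive differences.* The step $w_{k-2}\mapsto w_{k-1}$ can be viewed as a step with the data of time $t_k$ and a disturbance satisfying $\|a\|\lesssim\tau(m+\|\Delta z_{k-1}\|)$ and $\|a'\|\lesssim\tau m$. For small $\tau$, (13) gives

$$
\|\Delta w_k\|_G^2+\tfrac{c_0}2\big(\|\Delta z_k\|^2+\|\Delta z_{k-1}\|^2\big)\le\|\Delta w_{k-1}\|_G^2+C\tau m\|\Delta w_k\|_G. \tag{19}
$$

Define
$$\Phi_k=E_k(\bar z_k)+P\|\Delta w_k\|_G^2.$$
Choose the constant $P$ so large that (17) implies $\Phi_k\ge\frac\mu4\|\bar z_k-z_k\|^2$, and that $Pc_0/2$ exceeds the constant in (18) by at least one. Together with (16), the first requirement proves the claimed bound on $\|z_k-z_k^*\|^2$.

Adding $P$ times (19) to (18) and using Young's inequality, we obtain
$$E_k(\xi)+P\|\Delta w_k\|_G^2\le\Phi_{k-1}-c\|\Delta w_k\|_G^2+CR.$$
For any $\varepsilon\in(0,1]$,
$$
\tau^2m^2+\tau mn\le\frac{3K\tau^2}{\varepsilon}(1+\|\lambda_{k-1}\|)^2+\Big(\frac\varepsilon K+3\tau\Big)n^2.
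$$
We have $n^2\le4\Phi_{k-1}/\mu$ and $\tau\le c_1/K$. Taking $\varepsilon$ and $c_1$ to be small constants therefore yields

$$
E_k(\xi)+P\|\Delta w_k\|_G^2\le\Big(1+\frac1{2K}\Big)\Phi_{k-1}-c\|\Delta w_k\|_G^2+C\big(\tau^2K^2+(\gamma^2+K\tau^2)\|\lambda_{k-1}\|^2\big). \tag{20}
$$

*Step 4: the multiplier.* The KKT conditions give $E_k(z_k^*)\le\langle\lambda_k^*-\lambda_k,r_k\rangle$. The dual update gives $2\beta\langle\lambda_k,r_k\rangle\ge\|\lambda_k\|^2-\rho^2\|\lambda_{k-1}\|^2$. Thus

$$
E_k(z_k^*)+\frac{\|\lambda_k\|^2-\|\lambda_{k-1}\|^2}{2\beta}\le-\frac\gamma2\|\lambda_{k-1}\|^2+\frac M\beta\|\Delta\lambda_k\|+M\gamma\|\lambda_{k-1}\|. \tag{21}
$$

By convexity, $KE_k(\bar z_k)\le(K-1)E_k(\xi)+E_k(z_k^*)$. Add $K-1$ times (20) to (21), and take $K_0$ so large that $c(K-1)-P\ge cK/2$. The result is
$$
\begin{aligned}
V_k\le{}&V_{k-1}-\tfrac12\Phi_{k-1}+\Big[\tfrac M\beta\|\Delta\lambda_k\|-\tfrac{cK}2\|\Delta w_k\|_G^2\Big]+\Big[M\gamma\|\lambda_{k-1}\|-\tfrac\gamma8\|\lambda_{k-1}\|^2\Big]\\
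&-\Big(\tfrac{3\gamma}8-CK\gamma^2-CK^2\tau^2\Big)\|\lambda_{k-1}\|^2+C\tau^2K^3.
\end{aligned}
$$
The first bracket is at most $C/K$, and the second is at most $C\gamma\le C/K$. Finally, $CK\gamma^2\le\gamma/8$ if $c_1$ is small. This proves (15). ∎

**Bound on the multipliers.** The map $(z_k^*,0)\mapsto(z_k^*,0)$ is a step with disturbance $a=H_k^T\lambda_k^*$, $a'=0$. Apply (13), expand the squares, and absorb the terms linear in $z_k$ and $z_{k-1}$ into the $c_0$ terms. This gives
$$\|w_k\|_G^2\le(1-c\gamma)\|w_{k-1}\|_G^2+C.$$
Hence $\limsup_k\|\lambda_k\|^2\lesssim1/\gamma$. For any fixed constant $C_2$, this is $O(\Lambda^2)$ when $\gamma\le C_2\tau^2$.

For $\gamma>C_2\tau^2$, take
$$K=c_2\min\{\sqrt\gamma/\tau,\ \tau^{-1/2},\ 1/\gamma\},$$
where $c_2\le c_1$ and $C_1c_2^2\le1/8$. This $K$ is admissible in Lemma 2 if $C_2\ge1$ is large and $\tau_0,\gamma_0$ are small. Since $\tau^2K^3\le1/K$ and $\gamma K\le1$, inequality (15) gives $V_k\le(1-c\gamma)V_{k-1}+2C_1/K$. Therefore
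$$\limsup_k\|\lambda_k\|^2\lesssim\frac1{\gamma K}\lesssim\Lambda^2.$$

**Bound on the error.** Suppose that $\limsup_k\|\lambda_k\|\lesssim\hat\Lambda$ for some $\hat\Lambda\ge1$, and let $\hat\chi=\tau^{1/3}\hat\Lambda$. Substitute $\Phi_{k-1}=(V_{k-1}-\|\lambda_{k-1}\|^2/(2\beta))/K$ in (15). For large $k$,
$$
V_k\le\Big(1-\frac1{2K}\Big)V_{k-1}+CW,\qquad W:=\frac{\hat\Lambda^2}K+K^2\tau^2\hat\Lambda^2+\tau^2K^3.
$$
Thus $\limsup_k\Phi_k\lesssim W$. Also $\tau K\le1/K+\tau^2K^3\le W$, so $e^2\lesssim W$. The admissible choice $K=c_1\min\{\tau^{-2/3},(\hat\Lambda/\tau)^{1/2},1/\gamma\}$ gives

$$
e^2\lesssim\gamma\hat\Lambda^2+\hat\chi^{3/2}+\hat\chi^2. \tag{22}
$$

Now take $\hat\Lambda=\Lambda$. If $\gamma\le\tau^{2/3}$, then $\gamma\Lambda^2\le\chi^2$. Otherwise $\gamma\Lambda^2\le\gamma+2\sqrt\tau\le\gamma+2\chi^{3/2}$. This proves the upper bound in (9). ∎

### B. Proof of Theorem 2

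We first show that (5) attracts all trajectories of (4) exponentially. For $\gamma>0$ this follows from (14). For $\gamma=0$, let $(\delta x_k,\delta\lambda_k)$ be the difference of two trajectories. Summing (13) gives $\delta x_k\to0$. Then (3a) gives $\langle u_k,\delta\lambda_k\rangle\to0$, and (3b) gives $\delta\lambda_k-\delta\lambda_{k-1}\to0$. Hence also $\langle u_{k-1},\delta\lambda_k\rangle\to0$. Since $u_k$ and $u_{k-1}$ form a fixed angle $\theta\in(0,1]$, we get $\delta\lambda_k\to0$. In the coordinates $(\delta x_k,\delta\lambda_k/u_k)$ the recursion is linear and time-invariant, so the convergence is exponential.

Now consider (10). Fix a pair $(s,\omega)$ that occurs infinitely often and satisfies $s\ge2\tau^{1/3}$ and $\omega\tau\le1$. With $q$ as in (6), we claim that

$$
e\gtrsim\tau^{1/3}q. \tag{23}
$$

We may assume $e<\infty$. Take $\bar e>e$, so that $\|z_k\|\le\bar e$ for large $k$. The zero sequence has disturbance of norm at most one, so (14) shows that $\|w_k\|$ grows at most linearly in $k$.

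Let $j\to\infty$ along the indices with $(s_j,\omega_j)=(s,\omega)$. Let $k_0$ be the last sample at or before the start of the pulse of $\sigma$ in $I_j$. From time $2^j+1$ to sample $k_0$, the pair $(x_k,\lambda_k)$ follows the algorithm for (4), up to a fixed rotation. This lasts at least $(2^{j-1}-2)/\tau-2$ steps. Exponential attraction outweighs the linear growth, so the distance to (5) at $k_0$ is $o(1)$.

Let $T=\lceil\tau^{-2/3}\rceil$. Since $T\tau\le s$, we have $(l-1)\tau\le\sigma_{k_0+l}\le l\tau$ for $1\le l\le T$. At these samples, $(x_k,\lambda_k)$ makes steps for (4) with disturbance $a=0$, $a'=-\sigma_ky_kv_k$. By (14), at $k=k_0+T$,
$$\langle v_k,\lambda_k\rangle\ge q-C\tau T^2\bar e-o(1).$$
On the other hand, the $y$-row of (3a) gives $\sigma_k|\langle v_k,\lambda_k\rangle|\le C\bar e$. Combining the two and letting $j\to\infty$,
$$q\lesssim\bar e\Big(\tau T^2+\frac1{\tau T}\Big)\lesssim\tau^{-1/3}\bar e.$$
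Letting $\bar e\downarrow e$ proves (23).

For $0<\gamma\le\tau$, the pair (7) is eligible and has $q\asymp\Lambda$, so $e\gtrsim\chi$. For $\gamma=0$, the pairs $(1,\omega)$ have $q\asymp1/(\omega\tau)$. Letting $\omega\to0$ gives $e=\infty$. ∎

### C. Proof of the lower bounds in Theorem 1

Consider first the static problem of minimizing $\frac12(x+\sqrt\gamma)^2$ subject to $\sqrt\gamma\,x=0$. Its KKT pair is $(0,1)$. By (14), the iterates converge to the fixed point $(-\sqrt\gamma/2,\,1/2)$. This gives the term $\sqrt\gamma$. It also settles both lower bounds for $\gamma\ge\sqrt\tau$, where $\Lambda\asymp1$.

For $\gamma\le\sqrt\tau$, the exact trajectories of (4) with (7), and of (11), have multipliers of norm at least $q\asymp\Lambda$ in their respective ranges. They attract every run by (14), which proves the lower bound on the multipliers.

If $\chi>1$, then $\gamma\le\tau$ for small $\tau$, and Theorem 2 gives the dominant term $\chi$. It remains to prove $e\gtrsim\chi^{3/4}$ for problem (12), where $\gamma\le\sqrt\tau$ and $\chi\le1$. Write its dual iterates as $(\lambda_k,\nu_k)$, with $\nu_k$ the multiplier of the last row.

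Let $\hat w_k$ have primal part $(\hat x_k,0,0)$ and dual part $(\hat\lambda_k,-\eta q)$. Because $\hat x_k$ is constant and $\langle v_k,\hat\lambda_k\rangle=q$, this sequence satisfies (3) with
$$a=(0,0,-h_k),\qquad a'=(0,\,-\gamma\eta q-h_k).$$
The samples of one pulse sum to $\tau T^2$, which is at most $16\eta q/\beta$ once $\tau\le\eta$. The gaps between pulses tend to infinity, so (14) gives
$$\limsup_k\|w_k-\hat w_k\|\le C\eta q,$$
with $C$ independent of $\eta$. Fix $\eta$ so small that $q/2\le\langle v_k,\lambda_k\rangle\le3q/2$ for all large $k$.

Let $\bar e=e+\tau$. For large $k$, we have $\|z_k-z_k^*\|\le\bar e$ and $\|z_k-z_{k-1}\|\le4\bar e$. The two $y$-rows of (3a) then give a constant $C_3$ such that
$$
\kappa\,\big|\nu_k+\eta\langle v_k,\lambda_k\rangle\big|\le C_3\bar e,\qquad\text{and}\qquad|\nu_k|\le C_3\bar e\ \text{ whenever }y_{2,k}>0.
$$

If $C_3\bar e\ge\eta\kappa q/4$, then $\bar e\gtrsim\kappa q=\tau^{1/4}q^{3/4}$.

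Otherwise, the first inequality gives $-2\eta q<\nu_k<-\eta q/4$ for all large $k$. Since $\kappa\le1$, the second then forces $y_{2,k}=0$. As $\nu_{k-1}<0$, the dual update yields
$$\nu_k=\rho\nu_{k-1}+\beta(h_k-\kappa y_{1,k})\ge\nu_{k-1}+\beta(h_k-\kappa\bar e).$$
Summing over the $2T$ steps of a late pulse,
$$\beta(\tau T^2-2T\kappa\bar e)\le2\eta q\le\tfrac12\beta\tau T^2.$$
Hence $\bar e\ge\tau T/(4\kappa)\gtrsim\tau^{1/4}q^{3/4}$ in this case too.

Since $q\ge1$, the difference $\bar e-e=\tau$ is negligible for small $\tau$. We conclude that $e\gtrsim\tau^{1/4}q^{3/4}\asymp\chi^{3/4}$. ∎

### D. Proofs of Corollaries 1 and 2

By (8), $\chi\lesssim\tau^{1/12}$ for $\gamma\ge\tau$, and $\chi\gtrsim\tau^{-2/3}$ for $0<\gamma\le\tau^2$. In between, $\chi\asymp(\tau^{10/9}/\gamma)^{3/4}$. Thus $\chi\to0$ exactly when $\gamma/\tau^{10/9}\to\infty$. The first claim of Corollary 1 follows from Theorem 1, with Theorem 2 covering $\gamma=0$. The second follows from Table I, whose power laws decrease in $\gamma$ up to $\sqrt\tau$ and increase afterwards.

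For Corollary 2, let $w^*=(z^*,\lambda^*)$ be $M$-Lipschitz. The map $w_k^*\mapsto w_k^*$ is a step with disturbance $(0,\gamma\lambda_k^*)$, so (14) gives
$$\|w_k-w_k^*\|_G\le(1-c\gamma)\|w_{k-1}-w_{k-1}^*\|_G+C(\tau+\gamma).$$
Hence, for $\gamma>0$, (22) holds with $\hat\Lambda=1+\tau/\gamma$. Its right side vanishes if $\gamma\to0$ and $\gamma/\tau^{4/3}\to\infty$.

Conversely, the static problem of Appendix C shows that $\gamma\to0$ is necessary. Next take (10) with $(s_j,\omega_j)=(1,1)$ for all $j$. Its KKT pair is $1$-Lipschitz, and (6) and (23) give
$$e\gtrsim\frac{\tau^{4/3}}{\tau^2+\gamma}.$$
So $\gamma/\tau^{4/3}\to\infty$ is necessary as well. ∎
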